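# Online Rounding for k-Median and Uniform Facility Location: A Sharp Threshold at 2k − 1 Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

An online rounding algorithm observes a fractional clustering solution whose opening variables only increase, and must open centers irrevocably while keeping its connection cost close to the fractional one. For a fractional solution of total mass $k$, the recent algorithm of Lattanzi, Panigrahi and Svensson achieves constant loss with $36k$ centers. We determine exactly how many centers are needed. For every $k\ge2$, an algorithm that never opens more than $2k-2$ centers has unbounded loss, even if it is randomized and the metric is a known subset of the line. In contrast, we give a randomized algorithm that never opens more than $2k-1$ centers and has constant expected loss in every metric against an oblivious adversary. For deterministic algorithms with $m$ centers, where $2k-1\le m\le 3k-3$, the optimal loss is $\Theta(m/(m-2k+2))$. For uniform facility location with clients assigned on arrival, we show that the best deterministic opening factor at connection factor $\gamma$ is $2+\Theta(1/\gamma)$ as $\gamma\to\infty$.

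## 1 Introduction

Many clustering algorithms solve a linear relaxation and then round its solution. Offline, rounding is inexpensive: a fractional $k$-median solution can be converted into $k$ centers while losing a factor of $3.25$ in expected connection cost (Charikar and Li, 2012). Online, the fractional solution grows over time, driven for instance by a primal-dual algorithm or by machine-learned advice. The rounding algorithm has to commit to centers before it knows where later mass will appear.

Lattanzi et al. (2026) initiated the study of this problem for metric facility location. For uniform opening costs, their deterministic algorithm opens at most $36$ facilities per unit of fractional mass and loses a factor of $8$ in connection cost. They suggest that their techniques should be useful for other clustering problems. Their only lower bound concerns their own algorithm for non-uniform costs, so it does not say whether online rounding needs any more facilities than offline rounding.

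The question is sharpest for $k$-median, where the number of centers is a hard constraint. If the fractional solution never has more than $k$ units of mass, how many centers does an online algorithm need in order to follow it? We show that the answer is $2k-1$.

**Our Contributions.** The table gives the optimal loss in connection cost for $k\ge 2$. The budget must hold with probability one, and randomized algorithms face an oblivious adversary.

| Budget $m$ | Deterministic loss | Randomized loss |
|---|---|---|
| $m\le 2k-2$ | unbounded | unbounded |
| $m=2k-1$ | $\Theta(k)$ | $O(1)$ |
| $2k-1\le m\le 3k-3$ | $\Theta\big(\frac{m}{m-2k+2}\big)$ | $O(1)$ |

Our first result is the lower bound. An adversary forces a new center for every half unit of mass, by reusing a half unit that the algorithm passed over. The instances for $m=2k-2$ are half-integral. Thus no algorithm with bounded loss can always save two centers over the $2k$ that suffice to open their whole support.

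Our second result is a deterministic algorithm that matches the lower bound in every metric, up to a constant factor in the loss. When a ball needs a center, it opens one near the majority of the ball's mass. We analyze it by arranging the openings in a forest.

Our third result is a randomized algorithm with constant loss at budget $2k-1$. Constant loss requires serving balls of mass slightly below one, and this budget leaves less than one spare center to pay for all such balls. We show that random choices make the adversary waste mass. The algorithm measures the waste and spends it, so its budget holds for every outcome of its coins.

These results also show how far the uniform facility location theorem of Lattanzi et al. (2026) can be improved. Under their notion of consistent rounding, the constant $36$ can be replaced by $4$, with consistency parameter $9$ in place of their $4$. No deterministic algorithm does better for any finite parameter. For total cost, we improve the deterministic ratio from $36$ to $11$. We prove a lower bound of $3$ if clients are assigned on arrival, and of $2$ if they may reconnect.

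**Other Related Work.** In online learning, Fotakis et al. (2021) and Hebbar et al. (2026) round fractional solutions to $k$ centers with loss $O(k)$ deterministically and $O(1)$ in expectation. They may choose new centers in every round. Our results give the exact price of obtaining these two guarantees with irrevocable centers. Buchbinder et al. (2025) round fully dynamic fractional solutions to $O(k)$ centers, but they close centers and lose a factor logarithmic in the aspect ratio in recourse. Online rounding has also been studied for matchings (Buchbinder et al., 2023; Naor et al., 2025) and hitting sets (Bhore et al., 2026).

We use several known ideas. Opening a facility when a ball of large mass is badly served is the approach of Lattanzi et al. (2026), and its connection cost analysis goes back to Lin and Vitter (1992). Our majority centers come from robust estimation (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Adversaries that descend through geometrically shrinking scales are standard in online facility location (Meyerson, 2001; Fotakis, 2008).

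**Organization.** Section 2 defines the model. Section 3 proves the lower bounds. Sections 4 and 5 give the deterministic and randomized algorithms, and Section 6 treats facility location. Appendices A and B contain the deferred proofs for Sections 5 and 6.

## 2 Preliminaries

**Online Rounding.** A finite metric space $(V,d)$ is revealed over finitely many steps. Co-located vertices are allowed. Step $t$ presents:

- a set $V_t\supseteq V_{t-1}$ of vertices, with their pairwise distances;
- masses $y^t\in\mathbb R_{\ge0}^{V_t}$ with $y^t\ge y^{t-1}$ and total mass $Y_t\ge1$;
- zero or more clients, located at vertices of $V_t$.

The algorithm then chooses its set $F_t$ of open centers (or facilities), with $F_{t-1}\subseteq F_t\subseteq V_t$. The fractional connection cost of a vertex $u$ is
$$C_t(u)=\min\Big\{\sum_v d(u,v)x_v:\ \sum_v x_v=1,\ 0\le x_v\le y^t_v\Big\}.$$
A client arriving at $u$ in step $t$ costs the algorithm $d(u,F_t)$, where $d(u,\emptyset)=\infty$. It costs the fractional solution $C_t(u)$. We denote the totals by $\mathsf{conn}$ and $\mathsf{frac}$.

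We call this convention *assignment on arrival*. Under *reconnection*, every client is instead priced at the last step, in both solutions. The results of Sections 3–5 hold under both conventions.

**Budget and Loss.** Fix an integer $k$, and consider inputs with $Y_t\le k$ for all $t$. An algorithm has *budget* $m$ if, on each such input, it opens at most $m$ centers with probability one. Its *loss* is the least $\alpha$ such that $\mathbb E[\mathsf{conn}]\le\alpha\cdot\mathsf{frac}$ on all such inputs. Inputs do not depend on the algorithm's coins.

**Additional Notation.** The ball $B(u,r)$ is the set $\{v\in V:d(u,v)\le r\}$ in the final space. Unrevealed vertices have mass zero, so the mass $y^t(B(u,r))$ is known at step $t$ whenever $u\in V_t$.

**Consistent Rounding.** We say that $F_t$ is *$(\theta,\gamma)$-consistent* if $d(u,F_t)\le\gamma r$ whenever $u\in V_t$ and $y^t(B(u,r))\ge\theta$. The case $\theta=1/2$ is the $\gamma$-consistency of Lattanzi et al. (2026). The following is their Lemma 1 for general $\theta$.

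**Lemma 1.** *If $F_t$ is $(\theta,\gamma)$-consistent and $0<\theta<1$, then $d(u,F_t)\le\frac{\gamma}{1-\theta}C_t(u)$ for all $u\in V_t$.*

*Proof.* Let $r$ be the least radius with $y^t(B(u,r))\ge\theta$. The vertices at distance less than $r$ have mass less than $\theta$, so $C_t(u)\ge(1-\theta)r$. Consistency gives $d(u,F_t)\le\gamma r$. □

## 3 The Lower Bound

The main result of this section is the following.

**Theorem 2.** *Let $k\ge2$.*

*(a) Every randomized algorithm with budget $2k-2$ has unbounded loss.*

*(b) For $2k-1\le m\le3k-3$, every deterministic algorithm with budget $m$ has loss at least $m/(m-2k+2)$.*

*Both statements hold on ultrametrics revealed in full in the first step. Statement (a) also holds for half-integral solutions on subsets of the line revealed in the first step.*

**The Construction.** Fix integers $m\ge1$ and $g\ge2$, and a real number $h\in(0,1/2]$. The vertices are the strings in $\{0,1,\dots,m\}^{m+1}$. Two strings that first differ in position $j$ are at distance $g^{-j}$. The *cell* of a prefix is the set of vertices that extend it, and its *corner* is the extension by zeros.

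A string $a=a_1\cdots a_{J-1}$ with $J\le m+1$ defines an input $I(a)$ with $J$ rounds. Let $p_j$ be the corner of $a_1\cdots a_{j-1}$, and let $q_j$ be the corner of $a_1\cdots a_{j-1}1$. Round $j$ is as follows.

1. If $j=1$, put mass $1-h$ on $p_1$. If $j>1$ and $a_{j-1}\ge2$, put mass $h$ on $p_j$. In the remaining case $p_j\in\{p_{j-1},q_{j-1}\}$, so $p_j$ already has mass at least $h$.
2. In the same step, put mass $h$ on $q_j$.
3. Send $g^{2j}$ clients to $p_j$, one per step.

Let $\mathrm{wt}(a)$ count each letter $0$ or $1$ once and every other letter twice. The total mass of $I(a)$ is $1+h\cdot\mathrm{wt}(a)$.

Against a deterministic algorithm, the adversary chooses the letters as follows. Call a round *idle* if the algorithm opens no center during it. After round $j$, the adversary stops if the round was idle or if more than $m$ centers are open. Otherwise, $a_j$ is the least letter such that the cell of $a_1\cdots a_j$ contains no center. Such a letter exists because there are $m+1$ letters.

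**Analysis.** We first show that the number of centers keeps pace with the mass.

**Lemma 3.** *When round $j$ starts, the cell of $a_1\cdots a_{j-1}$ contains no center, and the current set $F$ of centers satisfies $\mathrm{wt}(a_1\cdots a_{j-1})\le|F|\le m$. Consequently there are at most $m+1$ rounds, the total mass is at most $1+hm$, and $d(p_j,F)\ge g^{1-j}$ until the first opening of round $j$.*

*Proof.* The cell is empty and $|F|\le m$ by the adversary's rule. We prove the weight bound by induction. If a letter $a_j$ is chosen, round $j$ was not idle, so it added at least one center. If $a_j\ge2$, then the subcells for letters $0$ and $1$ both contain centers. Both were empty when the round began, so it added at least two. For the consequences, note that $j-1\le\mathrm{wt}(a_1\cdots a_{j-1})$, and that every vertex outside the cell is at distance at least $g^{1-j}$ from $p_j$. □

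**Lemma 4.** *Suppose $h\ge1/3$, and let $\varepsilon=1-2h+h/g$. From round $j$ on, the fractional connection cost of $p_j$ is at most $\varepsilon g^{1-j}$.*

*Proof.* For $j=1$ the cost is at most $h/g$. For $j>1$, assign $h$ to $p_j$ itself and $h$ to $q_j$, which is at distance $g^{-j}$. At least one of $p_{j-1},q_{j-1}$ is at distance exactly $g^{1-j}$ from $p_j$. It has mass at least $h\ge1-2h$, so it can take the remainder. □

*Proof of Theorem 2.* Let $2k-2\le m\le3k-3$, and set $h=(k-1)/m\in[1/3,1/2]$. By Lemma 3, the adversary uses mass at most $k$. Against a deterministic algorithm with budget $m$, it therefore stops after an idle round $J$. Under either cost convention, Lemmas 3 and 4 give
$$\mathsf{conn}\ge g^{J+1},\qquad \mathsf{frac}\le\varepsilon\sum_{j\le J}g^{j+1}\le\frac{\varepsilon\, g^{J+1}}{1-1/g}.$$
Hence
$$\frac{\mathsf{conn}}{\mathsf{frac}}\ge\frac{1-1/g}{1-2h+h/g}.\tag{1}$$
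For $m\ge 2k-1$, the right side tends to $m/(m-2k+2)$ as $g\to\infty$. This proves (b).

For (a), take $m=2k-2$. Then $h=1/2$, and the right side of (1) is $2(g-1)$. Consider the finite family $\mathcal I=\{I(a):\mathrm{wt}(a)\le m\}$, whose size does not depend on $g$. For almost every setting of its coins, a randomized algorithm respects its budget on all of $\mathcal I$. The adversary presents only inputs in $\mathcal I$, so (1) then holds on at least one of them. Taking expectations,
$$\sum_{I\in\mathcal I}\frac{\mathbb E[\mathsf{conn}(I)]}{\mathsf{frac}(I)}\ge2(g-1).$$
The loss is thus at least $2(g-1)/|\mathcal I|$ for every $g$.

Finally, for $g\ge2m+1$, map a string $x$ to the real number $\sum_j x_jg^{-j}$. This multiplies each distance by a factor between $1/2$ and $m+1$. These bounds do not depend on $g$, so (a) holds on the line. □

## 4 The Deterministic Rounding Algorithm

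We now show that Theorem 2(b) is tight up to an absolute constant.

**Theorem 5.** *For every $\theta\in(0,1)$, there is a deterministic polynomial-time online algorithm that is $(\theta,9)$-consistent and satisfies $|F_t|\le 2Y_t/\theta-1$ at every step. In particular, for $k\ge2$ and $m\ge2k-1$, there is a deterministic algorithm with budget $m$ and loss at most $27m/(m-2k+2)$.*

**The Algorithm.** The adversary of Section 3 reuses half of the mass that caused an opening. We place each center so that no single small region can reuse more.

Let $\nu$ be a nonzero measure on $V$. Among balls centered in the support of $\nu$ that contain at least half of its mass, take one of minimum radius. We call its center a *majority center* of $\nu$.

> **Algorithm 1 (step $t$).** While some ball $B(u,r)$ with $u\in V_t$ has $y^t(B(u,r))\ge\theta$ and $d(u,F)>9r$, open a majority center of $y^t$ restricted to this ball.

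Each iteration opens a new vertex, and only radii that occur as distances need to be examined. So the loop ends in polynomial time, with a $(\theta,9)$-consistent solution.

**Analysis.** We need one property of majority centers.

**Lemma 6.** *If $w$ is a majority center of $\nu$ and a set $S$ contains more than half of the mass of $\nu$, then $d(w,S)\le\operatorname{diam}(S)$.*

*Proof.* Let $B(w,\tau)$ be the ball defining $w$. It shares a support point $x$ with $S$. Since $B(x,\operatorname{diam}S)\supseteq S$, minimality gives $\operatorname{diam}S\ge\tau\ge d(w,x)$. □

Next we organize the openings into a forest. The construction will be used again in Section 5. It applies to any sequence of triples $(u_i,r_i,w_i)$ such that
$$d(u_i,w_i)\le r_i\ \text{ for all } i,\qquad d(u_j,w_i)>9r_j\ \text{ for all } i<j.\tag{2}$$
In Algorithm 1, the $i$th opening is caused by $B(u_i,r_i)$ and opens $w_i$, so (2) holds.

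Write $B_i=B(u_i,r_i)$ and $Z_i=B(u_i,3r_i)$. Say that $j$ *touches* $i$ if $i<j$ and $d(u_i,u_j)\le r_i+3r_j$. The *parent* of $j$ is the largest index that it touches. If there is none, $j$ is a root. Thus each opening adds one leaf, and parents never change. The *private set* of $i$ is
$$P_i=B_i\setminus\bigcup_{j\text{ a child of }i}Z_j.$$

**Lemma 7.** *Under (2), the private sets are pairwise disjoint.*

*Proof.* If $j$ touches $i$, then $9r_j<d(u_j,w_i)\le2r_i+3r_j$, so $3r_j<r_i$. Therefore
$$d(u_i,u_j)+3r_j\le r_i+6r_j<3r_i.\tag{3}$$
In particular, $Z_j\subseteq Z_i$.

We claim that if $j$ touches $i$, then $j$ is a descendant of $i$. We use induction on $j$. Let $p\ge i$ be the parent of $j$. If $p=i$ we are done. Otherwise, (3) applied to $p$ and $j$ gives
$$d(u_i,u_p)\le r_i+3r_j+d(u_j,u_p)\le r_i+3r_p.$$
So $p$ touches $i$, and by induction $p$ is a descendant of $i$. This proves the claim.

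Now suppose $x\in B_i\cap B_j$ with $i<j$. Then $j$ touches $i$, so $j$ is in the subtree of some child $c$ of $i$. Hence $x\in Z_j\subseteq Z_c$, and $x\notin P_i$. □

*Proof of Theorem 5.* Consider the forest at the end of step $t$. Let $N=|F_t|\ge1$, and let $\deg(i)$ be the number of children of $i$. A leaf has $y^t(P_i)\ge\theta$.

Suppose $i$ has exactly one child $j$. If $Z_j$ contained more than half of the measure used to choose $w_i$, Lemma 6 would give $d(w_i,u_j)\le6r_j+3r_j$, contrary to (2). Masses only increase, so $y^t(P_i)\ge\theta/2$.

Thus every node satisfies $y^t(P_i)\ge\frac\theta2(2-\deg(i))$. By Lemma 7 and $\sum_i\deg(i)\le N-1$,
$$Y_t\ge\frac\theta2\sum_i\big(2-\deg(i)\big)\ge\frac\theta2(N+1).$$
This is the first claim.

For budget $m$, take $\theta=4k/(2m+3)<1$. Then $N\le m+1/2$, so $N\le m$. By Lemma 1, the loss is at most
$$\frac{9(2m+3)}{2m+3-4k}\le\frac{27m}{m-2k+2},$$
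where we used $m\ge3$ and $m\ge2k-1$. □

## 5 The Randomized Rounding Algorithm

At budget $2k-1$, the deterministic loss is $\Theta(k)$. Randomization removes the dependence on $k$ without using any more centers.

**Theorem 8.** *There is a randomized polynomial-time online algorithm with the following properties.*

*(a) For every outcome of its coins, $|F_t|<2Y_t$ at every step.*

*(b) For every fixed input, there is a random variable $X$ with $\mathbb E[X]=O(1)$ such that $d(u,F_t)\le X\cdot C_t(u)$ for all $t$ and all $u\in V_t$.*

*In particular, for every $k$ it has budget $2k-1$ and loss bounded by an absolute constant.*

The algorithm does not need to know $k$. We have not optimized the constant, which is large. We describe the algorithm here and analyze it in Appendix A.

### 5.1 Randomized Rounding Algorithm

The algorithm serves balls of mass at least $1-\delta$, for a *tolerance* $\delta$. The difficult case is a ball made of two small, distant clusters of nearly equal mass. Whichever cluster receives the center, the adversary can reuse the other, and the algorithm falls $O(\delta)$ behind the rate of two centers per unit of mass. In this case we choose the cluster at random. With probability $1/2$, the chosen cluster is the first to grow, and the algorithm saves a constant amount. If such savings fail to appear, it halves $\delta$.

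The next lemma identifies the two choices in a general metric. Fix a probability measure $\nu$ and points $w^0,w^1$. A ball $B(x,s)$ centered in the support of $\nu$ is *$b$-remote* if $d(x,w^b)>10s$. It is *heavy* if its $\nu$-mass exceeds $2/5$.

**Lemma 9.** *Given $\nu$, one can find in polynomial time two support points $w^0,w^1$, possibly equal, such that:*

*(i) for each $b\in\{0,1\}$, the union of any two $b$-remote balls has $\nu$-mass at most $4/5$;*

*(ii) every heavy $0$-remote ball is disjoint from every heavy $1$-remote ball.*

The algorithm maintains the forest of Section 4. Let $\mu_i=y^t(P_i)$ be the current mass of the private set of node $i$. Call a node *bad* if it has exactly one child and $\mu_i<11/20$, and *good* otherwise. Let $K$ be the current number of good nodes. The algorithm also keeps a *level* $\ell$, initially $0$, and always uses the tolerance $\delta=2^{-\ell}/600$. All ties are broken by a fixed rule.

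> **Algorithm 2 (step $t$).** While some ball $A=B(u,\rho)$ with $u\in V_t$ has $y^t(A)\ge1-\delta$ and $d(u,F)>126\rho$:
>
> 1. Let $\nu$ be $y^t$ restricted to $A$ and normalized to mass one. Compute $w^0,w^1$ by Lemma 9. Let $f_b$ be the largest $\nu$-mass of a $b$-remote ball, or $0$ if there is none.
> 2. If $f_b\le1/2-\delta$ for some $b$, open that $w^b$. Otherwise toss a fair coin $b$ and open $w^b$.
> 3. Add the triple $(u,2\rho,w^b)$ to the forest.
> 4. If a coin was tossed and the number of tosses made at level $\ell$ is now at least $10K$, increase $\ell$ by one.

## 6 Application to Uniform Facility Location

We now let every facility have opening cost one and drop the bound on $Y_t$. The proofs for this section are in Appendix B. We first determine the number of facilities required by consistent rounding.

**Theorem 10.** *Let $\theta\in(0,1)$ and $\gamma\ge9$. The least $c$ for which a deterministic $(\theta,\gamma)$-consistent algorithm can guarantee $|F_t|\le cY_t+O(1)$ is $c=2/\theta$. The lower bound holds for every finite $\gamma$.*

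For the threshold $\theta=1/2$ of Lattanzi et al. (2026), this constant is $4$.

Next we consider arbitrary algorithms. Let $F$ and $Y$ denote the final facility set and the final mass. An algorithm is a *$(\beta,\gamma)$-rounding* if there is a constant $\kappa$ such that, on every input,
$$|F|+\mathsf{conn}\le\beta Y+\gamma\cdot\mathsf{frac}+\kappa.$$

**Theorem 11.** *The following hold for deterministic algorithms.*

*(a) For every $\gamma>9$ there is a $\big(\frac{2\gamma}{\gamma-9},\gamma\big)$-rounding with $\kappa=0$, under either cost convention. In particular, there is an $(11,11)$-rounding.*

*(b) With assignment on arrival, every $(\beta,\gamma)$-rounding with $\gamma>1$ has $\beta\ge\min\big\{3,\frac{2\gamma}{\gamma-1}\big\}$. In particular, no ratio below $3$ is possible for the total cost.*

*(c) With reconnection, every $(\beta,\gamma)$-rounding has $\beta\ge2$.*

Lattanzi et al. (2026) state their model with one vertex per step, each vertex being a client. Our algorithms cover this special case, and Appendix B shows that Theorems 10 and 11 hold in it unchanged. In that model the first unit of mass must be integral, and our construction gives Theorem 2(a) with $2k-3$ in place of $2k-2$.

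## Conclusions and Future Work

Under a hard budget, irrevocability raises the number of centers needed to round a fractional $k$-median solution from $k$ to exactly $2k-1$. With one center fewer, no bounded loss is possible. With $2k-1$ centers, randomization gives constant loss.

Our lower bounds do not address algorithms whose number of centers is bounded only in expectation. Two questions about constants also remain. What is the best deterministic ratio for uniform facility location with assignment on arrival, which we place between $3$ and $11$? And what is the least $\gamma$ for which the constant $2/\theta$ of Theorem 10 is attainable?

## A Analysis of the Randomized Rounding Algorithm

We begin by constructing the two candidate centers.

*Proof of Lemma 9.* Among balls centered in the support with $\nu$-mass at least $2/5$, let $H^0$ have minimum radius. Let $w^0$ be a majority center of $\nu$ restricted to $H^0$. If there is no heavy $0$-remote ball, set $w^1=w^0$. Both properties then hold trivially.

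Otherwise, let $H^1$ be a heavy $0$-remote ball, of radius $\sigma$, and let $w^1$ be a majority center of $\nu$ restricted to $H^1$. In all these choices it suffices to examine radii that are distances between support points.

The radius of $H^0$ is at most $\sigma$, so $H^b\subseteq B(w^b,2\sigma)$ for both $b$. Also $L:=d(w^0,w^1)>9\sigma$. Let $U^b$ be the set of vertices at distance less than $L/2$ from $w^b$. Then $U^0$ and $U^1$ are disjoint, and $H^b\subseteq U^b$.

Let $S=B(x,s)$ be $b$-remote. Then
$$\nu(S\cap H^b)\le\nu(H^b)/2,\tag{4}$$
since otherwise Lemma 6 would give $d(x,w^b)\le3s$.

Suppose that $S$ is also heavy. If it missed $H^{1-b}$, then (4) would give $\nu(S)\le1-\frac25-\frac15=\frac25$. So $S$ meets $H^{1-b}$, and $d(x,w^{1-b})\le s+2\sigma$. It follows that $10s<s+2\sigma+L$, and hence $s<11L/81$. Every point of $S$ is therefore within distance $2s+2\sigma<40L/81$ of $w^{1-b}$. Thus $S\subseteq U^{1-b}$, which proves (ii).

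For (i), take two $b$-remote balls. If neither is heavy, their union has mass at most $4/5$. Otherwise one of them misses $H^b$, and by (4) the other covers at most half of its mass. So mass at least $1/5$ is uncovered. □

For the $i$th opening, write $\nu_i,\rho_i,\delta_i,b_i$ for the values used, so that $r_i=2\rho_i$. For $i<j$ we have $d(u_j,w_i)>63r_j$. Hence (2) holds and Lemma 7 applies. As before, each iteration opens a new vertex, so the algorithm runs in polynomial time.

From the $i$th opening on, $y^t\ge(1-\delta_i)\nu_i$ pointwise. Therefore
$$\mu_i\ge(1-\delta_i)\,\nu_i(P_i).\tag{5}$$
We also use the following fact.

(∗) *For a child $j$ of $i$, either $\nu_i(Z_j)=0$, or $Z_j$ is contained in a ball that is $b_i$-remote for opening $i$.*

Indeed, if $Z_j$ contains a support point $x$ of $\nu_i$, then $Z_j\subseteq B(x,6r_j)$ and $d(x,w_i)>60r_j$.

We first bound the number of centers.

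**Lemma 12.** *Suppose that $N\ge1$ centers are open during step $t$, and let $D$ be the sum of $\delta_i$ over the openings decided by a coin. Then $2Y_t-N>K/10-3D$.*

*Proof.* By Lemma 7, $2Y_t-N\ge\sum_i(2\mu_i-1)$. We bound the terms according to the number of children.

For a leaf, (5) gives $2\mu_i-1\ge1-2\delta_i>9/10$. For a node with two children, (∗) and Lemma 9(i) give $\mu_i\ge(1-\delta_i)/5$, so $2\mu_i-1\ge-2/3$. Since always $2\mu_i-1\ge-1$, every node with at least two children satisfies $2\mu_i-1\ge-\frac23(\deg(i)-1)$.

Let $\Lambda$ be the number of leaves. In any nonempty forest, $\sum_{\deg(i)\ge2}(\deg(i)-1)<\Lambda$. So there are fewer than $2\Lambda$ nodes with $\deg(i)\ne1$, and together they contribute more than $(\frac9{10}-\frac23)\Lambda>\Lambda/5$. This exceeds $1/10$ per node. A good node with one child contributes at least $1/10$ by definition. In total, the good nodes contribute more than $K/10$.

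Finally, let $i$ be bad. By (∗) and (5), $\mu_i\ge(1-\delta_i)(1-f_{b_i})$. If no coin was tossed, this is at least $(1-\delta_i)(\frac12+\delta_i)\ge\frac12$. If a coin was tossed, then $f_0,f_1>\frac12-\delta_i>\frac25$. Lemma 9(ii) now gives $f_0+f_1\le1$, so $f_{b_i}<\frac12+\delta_i$. Hence $2\mu_i-1\ge(1-\delta_i)(1-2\delta_i)-1\ge-3\delta_i$. The bad nodes thus contribute at least $-3D$. □

**Lemma 13.** *At all times, $3D\le K/10$.*

*Proof.* First, $K$ never decreases. An increase in mass cannot make a good node bad. An opening adds a leaf, which is good, and can change the status only of its parent.

Let $n_\ell$ be the number of tosses made at level $\ell$. Just before such a toss, either $n_\ell=0$ or $n_\ell<10K$, by line 4 of the algorithm and the monotonicity of $K$. After the toss, $K\ge1$. So $n_\ell\le10K$ at all times, and
$$D\le10K\sum_{\ell\ge0}\frac{2^{-\ell}}{600}=\frac K{30}.\qquad\square$$

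It remains to show that the level stays small. Fix the input, and consider an opening decided by a coin. For each $b$, let $t_b$ be the first step $t$ at which some heavy $b$-remote ball of this opening has $y^t$-mass at least $11/20$. Set $t_b=\infty$ if there is no such step. Let $b^*=0$ if $t_0\ge t_1$, and $b^*=1$ otherwise. Call the opening *lucky* if its coin equals $b^*$.

The algorithm does not know $b^*$. However, $b^*$ is determined by the input and the earlier coins. So each toss is lucky with probability $1/2$, conditional on all earlier tosses.

**Lemma 14.** *The node of a lucky opening is always good.*

*Proof.* Let $i$ be lucky, with coin $b$, and suppose it has exactly one child $j$ at some moment of step $t$. If $\nu_i(Z_j)\le2/5$, then (5) gives $\mu_i\ge\frac35(1-\delta_i)\ge11/20$.

Otherwise, by (∗), $Z_j$ lies in a heavy $b$-remote ball $S$. Since $Z_j$ contains the ball that caused opening $j$, we have $y^t(S)\ge1-\delta_j\ge11/20$. Thus $t_b\le t$, and luck gives $t_{1-b}\le t_b\le t$. So some heavy $(1-b)$-remote ball $S'=B(x,s)$ has $y^t(S')\ge11/20$. By Lemma 9(ii), $S'$ is disjoint from $Z_j$.

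Both $x$ and $w^{1-b}$ lie in $B(u_i,\rho_i)$, so $10s<2\rho_i$. Hence $S'\subseteq B(u_i,2\rho_i)=B_i$. Therefore $S'\subseteq P_i$ and $\mu_i\ge11/20$. □

**Lemma 15.** *The final level $\ell^*$ satisfies $\Pr[\ell^*\ge\ell]\le6^{-\ell}$ for every integer $\ell\ge0$.*

*Proof.* Condition on the history up to the moment a level is entered. The luck indicators of the subsequent tosses are independent fair bits, where we append dummy bits when the run ends. Let $S_n$ be the sum of the first $n$ of them.

By Lemma 14, $K\ge\max\{1,S_n\}$ after the $n$th toss of this level. So the level can be left at that toss only if $n\ge10$ and $S_n\le n/10$. By Hoeffding's inequality and a union bound, the probability of ever leaving it is at most
$$\sum_{n\ge10}e^{-2(0.4)^2n}=\frac{e^{-3.2}}{1-e^{-0.32}}<\frac16.$$
The lemma follows by induction on $\ell$. □

*Proof of Theorem 8.* Lemmas 12 and 13 give (a). At the end of each step, the solution is $(1-\delta,126)$-consistent for the current tolerance $\delta\ge2^{-\ell^*}/600$. By Lemma 1, the inequality in (b) holds with $X=126\cdot600\cdot2^{\ell^*}$. Lemma 15 gives $\mathbb E[2^{\ell^*}]\le\sum_{\ell\ge0}3^{-\ell}=3/2$. □

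## B Proof of Theorem 10 and Theorem 11

All lower bounds below use the adversary of Section 3 with different numbers of clients. Lemmas 3 and 4 do not depend on these numbers.

*Proof of Theorem 10.* The upper bound is Theorem 5. For the lower bound, take $h=\theta/2$ and $g>\gamma$. In round $j$, the ball $B(p_j,g^{-j})$ has mass at least $\theta$. All earlier facilities are at distance at least $g^{1-j}>\gamma g^{-j}$ from $p_j$, so a consistent algorithm has no idle round. The adversary therefore stops with $|F|>m$ and $Y\le1+\theta m/2$. Let $m\to\infty$. □

*Proof of Theorem 11.* Part (a) follows from Theorem 5 and Lemma 1 with $\theta=1-9/\gamma$.

For (b), choose $h\in[1/3,1/2]$ with $\gamma(1-2h)<1$. Then choose $g$ so large that $\gamma\varepsilon<1$, with $\varepsilon$ as in Lemma 4. In round $j$, send clients one at a time until the algorithm has opened a facility in that round.

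Before this opening, each client costs the algorithm at least $g^{1-j}$. This exceeds $\gamma$ times its fractional cost by at least $(1-\gamma\varepsilon)g^{1-j}>0$. If the round never ended, a long enough prefix would violate the guarantee. So every round ends with an opening, and the adversary stops with $|F|>m$ and $Y\le1+hm$.

Only the last client of a round can cost less than $\gamma$ times its fractional cost. These clients have total fractional cost at most $\varepsilon\sum_jg^{1-j}\le2\varepsilon$. Hence $\gamma\cdot\mathsf{frac}-\mathsf{conn}\le2$, and
$$m<\beta(1+hm)+2+\kappa.$$
Letting $m\to\infty$ gives $\beta\ge1/h$. The infimum of the admissible values of $h$ is $\max\{\frac13,\frac{\gamma-1}{2\gamma}\}$, which proves (b).

For (c), take $h=1/2$, an integer $M>\beta(1+m/2)+\gamma+\kappa$, and $g\ge M(m+1)$. Send $Mg^{j-1}$ clients in round $j$. By Lemma 4, $\mathsf{frac}\le1$. If the adversary stopped after an idle round, we would have $\mathsf{conn}\ge M$, which violates the guarantee. So it stops with $m<|F|\le\beta(1+m/2)+\gamma+\kappa$. Letting $m\to\infty$ gives $\beta\ge2$. □

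**One Vertex per Step.** To run the adversary in the model of Lattanzi et al. (2026), give $p_1$ mass $1$ instead of $1-h$. Reveal $p_j$ and $q_j$ one at a time, when they first receive mass, and represent each client by a new vertex co-located with $p_j$. The invariant of Lemma 3 is unchanged, and the total mass grows by $h\le1/2$.

The revealed vertices $p_j$ and $q_j$ are now clients too. When $h\ge1/3$, each has fractional cost at most $g^{1-j}$, so together they add at most $4$ to $\mathsf{frac}$. The proofs above absorb these additive constants. In the proof of Theorem 2(a), taking $h=1/2$ and $m=2k-3$ keeps the mass at most $k$, and the ratio still tends to infinity with $g$.
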